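# On the Stochastic Complexity and the Prediction Error of Unrealizable Rules for Arbitrary Classes and Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We relate the prediction error of the Gibbs algorithm to the stochastic complexity. The examples are i.i.d. and the loss takes values in $[0,1]$; the hypothesis class, the prior and the target are arbitrary. We first prove a two-sided thermodynamic inequality. At any temperature $T\ge16$, the expected free energy of the Gaussian model with matching mean and covariance lies, to within $1/8$, between the expected free energies of the learning problem at temperatures $T-9$ and $T+9$. We deduce that at every positive temperature the expected Gibbs error is bounded above and below by difference quotients of the stochastic complexity. For a fixed ratio of sample sizes the remainder is of order $(1+I)/n$, where $I$ is the mutual information between sample and hypothesis, and this order is optimal. On average over a range of sample sizes, the quotients give the excess error to leading order whenever it is large compared with this remainder. The corresponding bounds for the majority vote are false.

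**Keywords:** stochastic complexity, unrealizable rules, Gibbs algorithm, Gaussian universality

## 1. Introduction

We study what the code length of a sample reveals about the error made on a new example. When the target is drawn from the prior, Haussler, Kearns and Schapire (1994) bounded the prediction error from both sides by the increments of the stochastic complexity (Rissanen, 1986). Their arguments need no assumption on the size of the class. Meir and Merhav (1995) turned to unrealizable rules. They proved a general upper bound on the stochastic complexity, the *thermodynamic inequality*, and asked for asymptotically tight bounds connecting this quantity with prediction.

Later work showed that good compression need not imply good prediction under misspecification (Grünwald & Langford, 2007; Zhu et al., 2026). The general positive results are upper bounds. They include the PAC-Bayesian inequalities (McAllester, 1999; Catoni, 2007), the code length bounds of Grünwald and Mehta (2019), and the bound $\sqrt{I/2n}$ on the generalization gap (Xu & Raginsky, 2017). Aminian et al. (2021) expressed the gap of the Gibbs algorithm exactly as a symmetrized information, but that quantity is not a code length. The closest result to ours is Watanabe's (2010) equation of state. It is asymptotic and requires an analytic model of fixed dimension, which excludes the 0-1 loss.

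Our aim is a two-sided relation for every class and prior, assuming only i.i.d. examples and a loss in $[0,1]$. Let $\phi(n,\beta)$ be the normalized stochastic complexity at inverse temperature $\beta$, and let $\epsilon(n,\beta)$ be the expected Gibbs error. For $n$ divisible by 4, a special case of our result reads

$$2\phi(4n,\tfrac\beta2)-\phi(n,\beta)-\frac{25I+\frac14}{n}\;\le\;\epsilon(n,\beta)\;\le\;2\phi(n,\beta)-\phi(\tfrac n4,2\beta)+\frac{100I+1}{n}. \tag{1}$$

The remainder is linear in $I/n$, and $I$ is itself bounded by a derivative of $\phi$. No VC dimension, covering number or noise condition appears.

The source of (1) is a comparison with a Gaussian model. Lindeberg's method compares the two free energies with an error $O(n/T^2)$ at temperature $T$ (Chatterjee, 2005; Carmona & Hu, 2006). At fixed temperature this is as large as the free energy itself. Gaussian approximations for maxima (Chernozhukov et al., 2014), including the recent sharp ones for rectangles (Aronow & Lopatto, 2026; Chernozhukov et al., 2026), depend on the number of coordinates or on entropy. We show that for $T\ge16$ the whole discrepancy, apart from an additive constant, is absorbed by a *bounded change of temperature*.

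Two ingredients are borrowed. Log-concavity of choice probabilities, obtained from Prékopa's (1973) theorem, is familiar in economics (Caplin & Nalebuff, 1991). Reading an estimator's error from a concave or convex value function is a standard device for Gaussian models (see Chatterjee, 2014).

Section 2 fixes notation and section 3 proves the comparison. Section 4 derives the bounds on the prediction error and their tightness. Section 5 estimates the remainder, section 6 treats a single sample, and section 7 gives two examples that delimit the results. Section 8 concludes.

## 2. Definitions and Models

The examples $z_1,z_2,\dots$ are i.i.d. with law $D$. The hypothesis space $\mathcal H$ is a measurable space with a prior $\pi$, and the loss $\lambda(h,z)\in[0,1]$ is jointly measurable. The main case is the 0-1 loss with $z=(\mathbf x,y)$, where the label may be deterministic or noisy. Put

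$$\Lambda_n(h)=\sum_{i\le n}\lambda(h,z_i),\qquad \bar\lambda(h)=E\lambda(h,z),\qquad \lambda^*=\inf_h\bar\lambda(h).$$

For $0<\beta<\infty$, the Gibbs algorithm draws $h$ from the posterior $\pi_{n,\beta}(dh)\propto e^{-\beta\Lambda_n(h)}\pi(dh)$. We define

$$\epsilon(n,\beta)=E\int\bar\lambda\,d\pi_{n,\beta},\qquad \phi(n,\beta)=-\frac1{\beta n}E\log\int e^{-\beta\Lambda_n}d\pi .$$

For the 0-1 loss, the expected stochastic complexity of Meir and Merhav is $\beta n\phi+n\log(1+e^{-\beta})$. We therefore call $\phi$ the *normalized stochastic complexity*.

We shall often use the variational principle

$$-T\log\int e^{-X/T}d\pi=\min_Q\Big\{\int X\,dQ+T\,\mathrm{KL}(Q\|\pi)\Big\}, \tag{2}$$

whose minimizer is $Q\propto e^{-X/T}\pi$. Let $\bar\pi=E\pi_{n,\beta}$. The *information gain* and the *mutual information* are

$$K=E\,\mathrm{KL}(\pi_{n,\beta}\|\pi)=-n\beta^2\frac{\partial\phi}{\partial\beta},\qquad I=E\,\mathrm{KL}(\pi_{n,\beta}\|\bar\pi).$$

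They satisfy $K=I+\mathrm{KL}(\bar\pi\|\pi)\ge I$.

Let $W$ be a centered Gaussian process on $\mathcal H$ with the covariance of $\lambda(\cdot,z)$. A measurable version is given in Appendix A. For a bounded measurable function $a$ and $T>0$, define the free energies

$$F_n(T)=-T\,E\log\int e^{-(a+\Lambda_n-n\bar\lambda)/T}d\pi,\qquad \tilde F_n(T)=-T\,E\log\int e^{-(a+\sqrt nW)/T}d\pi .$$

Both are nondecreasing in $T$. When $a=n\bar\lambda$ we have $F_n(1/\beta)=n\phi(n,\beta)$, and deleting $W$ from $\tilde F_n$ gives the upper bound in the thermodynamic inequality of Meir and Merhav.

## 3. A Two-Sided Thermodynamic Inequality

We first take $\mathcal H=\{1,\dots,N\}$ with all $\pi_j>0$. Let $v$ be the random vector with entries $v_j=\bar\lambda(j)-\lambda(j,z)$, so that $Ev=0$ and $|v_j|\le1$. Let $S_k$ be a sum of $k$ independent copies of $v$, and let $G$ be a centered Gaussian vector with the covariance of $v$. Fix $T\ge16$ and put

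$$g_T(x)=T\log\sum_j\pi_je^{x_j/T},\qquad u_\tau(x)=E\,g_T(x+\sqrt\tau G).$$

Then $F_n(T)=-Eg_T(-a+S_n)$ and $\tilde F_n(T)=-u_n(-a)$.

The gradient $p=\nabla g_T$ is a probability vector with positive entries. So is $\rho^\tau(x)=\nabla u_\tau(x)=E\,p(x+\sqrt\tau G)$. For two probability vectors write $\mathrm{Hel}(Q,Q')=1-\sum_j\sqrt{Q_jQ'_j}$.

In the next two lemmas we fix $\tau\ge0$, $y\in\mathbb R^N$ and $w\in[-1,1]^N$, and write

$$u=u_\tau,\quad \rho=\rho^\tau,\quad Q=\rho(y),\quad Q'=\rho(y+w),\quad \ell_j=\log(Q'_j/Q_j).$$

The first lemma bounds the non-Gaussian effect of one example by the distance it moves the averaged posterior.

**LEMMA 1.** *We have*

$$\Big|u(y+w)-u(y)-\partial_wu(y)-\tfrac12\partial_w^2u(y)\Big|\le16\,\mathrm{Hel}(Q,Q'). \tag{3}$$

PROOF. Write $G=A\zeta$ with $\zeta$ standard normal. Each $p_j$ is log-concave, and hence so is $(x,\zeta)\mapsto p_j(x+\sqrt\tau A\zeta)e^{-|\zeta|^2/2}$. Prékopa's theorem states that marginals of log-concave functions are log-concave. Thus each $\rho_j$ is log-concave.

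Put $\alpha_j=\partial_w\log\rho_j(y)$. The bound $|\partial_w\log p_j|\le2/T\le1/8$ holds everywhere and passes to the average $\rho_j$. Hence $|\alpha_j|\le1/8$ and $|\ell_j|\le1/8$. Since $\sum_j\rho_j=1$, we also have $\sum_jQ_j\alpha_j=0$ and $\sum_jQ_je^{\ell_j}=1$. Let $V=\sum_jQ_j\alpha_j^2$.

For $0\le s\le1$ set $r_j(s)=\rho_j(y+sw)-Q_j-sQ_j\alpha_j$. Log-concavity gives

$$r_j(s)\le Q_j(e^{s\alpha_j}-1-s\alpha_j)\le s^2Q_j\alpha_j^2 .$$

The $r_j(s)$ sum to zero, so this one-sided bound implies $\sum_j|r_j(s)|\le2s^2V$. The function $\omega(s)=u(y+sw)$ satisfies

$$\omega'(s)-\omega'(0)-s\omega''(0)=\sum_jw_jr_j(s).$$

Integrating over $s$ shows that the left side of (3) is at most $\frac23V$.

It remains to bound $V$. By log-concavity, $\delta_j=\alpha_j-\ell_j$ lies in $[0,1/4]$. Moreover,

$$\sum_jQ_j\delta_j=\sum_jQ_j(e^{\ell_j}-1-\ell_j)\le\sum_jQ_j\ell_j^2 .$$

Therefore $V\le2\sum_jQ_j\ell_j^2+2\sum_jQ_j\delta_j^2\le\frac52\sum_jQ_j\ell_j^2$. Finally,

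$$\mathrm{Hel}(Q,Q')=\tfrac12\sum_jQ_j(e^{\ell_j/2}-1)^2\ge\tfrac18e^{-1/8}\sum_jQ_j\ell_j^2,$$

and $\frac23\cdot\frac52\cdot8e^{1/8}<16$. $\square$

The second lemma shows that this error can be compensated, in either direction, by adjusting the code lengths of the hypotheses.

**LEMMA 2.** *We have*

$$u(y+w+8\ell)\ge u(y+w)+16\,\mathrm{Hel}(Q,Q'),$$

$$u(y+w-8\ell)\le u(y+w)-16\,\mathrm{Hel}(Q,Q').$$

PROOF. By convexity, $u(y+w+8\ell)-u(y+w)\ge8\sum_jQ'_j\ell_j=8\,\mathrm{KL}(Q'\|Q)$. The first claim follows from $\mathrm{KL}\ge2\,\mathrm{Hel}$.

For the second, note that $g_T(x+b)-g_T(x)=T\log\sum_jp_j(x)e^{b_j/T}$. Jensen's inequality then gives

$$u(y+w-8\ell)-u(y+w)\le T\psi(8/T),\qquad \psi(\gamma)=\log\sum_j(Q'_j)^{1-\gamma}Q_j^\gamma .$$

The function $\psi$ is convex, with $\psi(0)=0$ and $\psi(1/2)\le-\mathrm{Hel}(Q,Q')$. Since $8/T\le1/2$, we obtain $T\psi(8/T)\le16\psi(1/2)\le-16\,\mathrm{Hel}(Q,Q')$. $\square$

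Accumulated over the sample, these adjustments amount to a change of temperature.

**LEMMA 3.** *Let $L$ be a positive integer, and let $M$ be a binomial $(nL,1/L)$ variable independent of the examples. With the other parameters fixed and $L\to\infty$,*

$$E\,g_{T+8}(x+S_M)-O(1/L)\le u_n(x)\le E\,g_{T-8}(x+S_M)+O(1/L).$$

PROOF. For a probability vector $Q$ with positive entries, let $\xi(Q)=(\log(Q_j/\pi_j))_j$. Define

$$U^+_\tau(x)=\min_Qu_\tau(x-8\xi(Q)),\qquad U^-_\tau(x)=\max_Qu_\tau(x+8\xi(Q)).$$

The minimum is attained, because its objective tends to infinity at the boundary of the simplex. With $\gamma=8/T\le1/2$, the objective of the maximum equals

$$T\,E\log\sum_j\pi_j^{1-\gamma}Q_j^\gamma e^{(x_j+\sqrt\tau G_j)/T}.$$

This is continuous on the closed simplex. Moving a small mass $t$ to an empty coordinate gains a term of order $t^\gamma$ and loses $O(t)$. So the maximum is also attained in the interior.

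The derivative of either objective in $Q_j$ is $\mp8\rho_j^\tau(y)/Q_j$, where $y=x\mp8\xi(Q)$. At an optimum these derivatives agree for all $j$. Hence

$$Q=\rho^\tau(y),\qquad U^\pm_\tau(x)=u_\tau(y). \tag{4}$$

For $\tau=0$, (4) says that $T\xi_j(Q)=y_j-g_T(y)$. This is equivalent to $(T\pm8)\xi_j(Q)=x_j-U_0^\pm(x)$, and the normalization of $Q$ gives

$$U_0^\pm=g_{T\pm8}. \tag{5}$$

The choice $Q=\pi$ gives

$$U^+_n\le u_n\le U^-_n. \tag{6}$$

Now let $\eta=1/L\le\tau$. Let $Q$ and $y$ be optimal for $U^+_\tau(x)$, and put $Q'=\rho^\tau(y+v)$ and $\ell=\log(Q'/Q)$ coordinatewise. Then $x+v-8\xi(Q')=y+v-8\ell$. Using $Q$ and $Q'$ as trial vectors, we find

$$(1-\eta)U^+_{\tau-\eta}(x)+\eta\,EU^+_{\tau-\eta}(x+v)\le(1-\eta)u_{\tau-\eta}(y)+\eta\,Eu_{\tau-\eta}(y+v-8\ell).$$

We have $\partial_\tau u_\tau=\frac12E\,\partial_v^2u_\tau$, and the derivatives of $g_T$ of orders one to four are bounded. The right side therefore equals

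$$u_\tau(y)+\eta\,E\Big[u_\tau(y+v-8\ell)-u_\tau(y)-\tfrac12\partial_v^2u_\tau(y)\Big]+O(\eta^2),$$

uniformly in $x$ and $\tau$. By Lemmas 1 and 2 the bracket is at most $\partial_vu_\tau(y)$, which has mean zero. We conclude that

$$(1-\eta)U^+_{\tau-\eta}(x)+\eta\,EU^+_{\tau-\eta}(x+v)\le U^+_\tau(x)+O(\eta^2). \tag{7}$$

For $U^-$ the trial vectors give lower bounds, and $x+v+8\xi(Q')=y+v+8\ell$. The first inequality of Lemma 2 then yields the reverse of (7).

Consider a walk that at each of $nL$ steps adds a fresh copy of $v$ with probability $\eta$ and otherwise stays put. Its total displacement has the law of $S_M$. Iterating (7) and its reverse along this walk, and using (5) and (6), proves the lemma. $\square$

We next remove the randomness of the sample size.

**LEMMA 4.** *Let $B_k(T')=E\,g_{T'}(x+S_k)$. For $T'>0$ and integers $k,l\ge0$, not both zero,*

$$B_k(T'+1)\le B_l(T')+\frac{(k-l)^2}{8\max(k,l)}.$$

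PROOF. If $k\le l$, use that $g_{T'}$ is nonincreasing in $T'$ and convex in $x$. If $k>l$, Hölder's inequality gives

$$g_{T'+1}(x+S_k)\le g_{T'}\big(x+\tfrac lkS_k\big)+g_1\big((1-\tfrac lk)S_k\big).$$

Since $\frac lkS_k=E[S_l\mid S_k]$, the first term has mean at most $B_l(T')$. Each coordinate of $v$ ranges over an interval of length one. By Jensen's inequality and Hoeffding's lemma, the second term has mean at most $(1-l/k)^2k/8$. $\square$

**THEOREM 1.** *For every class $\mathcal H$, prior $\pi$, distribution $D$, bounded measurable $a$, and all $n\ge1$ and $T\ge16$,*

$$F_n(T-9)-\tfrac18\;\le\;\tilde F_n(T)\;\le\;F_n(T+9)+\tfrac18. \tag{8}$$

PROOF. Let $\mathcal H$ be finite and take $x=-a$. Since $E(M-n)^2\le n$, Lemma 4 gives

$$B_n(T+9)\le EB_M(T+8)+\tfrac18,\qquad EB_M(T-8)\le B_n(T-9)+\tfrac18 .$$

Combine these with Lemma 3, let $L\to\infty$, and change signs. The constants do not depend on $N$, and Appendix A passes to general $\mathcal H$. $\square$

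Theorem 1 also controls low temperatures. Take $a=n\bar\lambda$ and any $T=1/\beta>0$, and let $\tilde K$ be the information gain of the Gaussian model. Apply (8) at temperature $T+16$, and insert the posteriors at temperature $T$ into (2). This gives

$$-16\tilde K-\tfrac18\le\tilde F_n(T)-n\phi(n,\beta)\le25K+\tfrac18 .$$

Similarly, for a class of $N$ hypotheses, the uniform prior gives

$$\Big|E\min_h\Lambda_n(h)-E\min_h\big(n\bar\lambda(h)+\sqrt nW(h)\big)\Big|\le25\log N+\tfrac18 .$$

Optimizing the temperature in Lindeberg's bound gives only $O(n^{1/3}\log^{2/3}N)$ here.

## 4. Bounds on the Prediction Error

In the Gaussian model a change of sample size is only a change of scale. Theorem 1 therefore lets us compare two sample sizes of the learning problem.

A *learning rule* assigns measurably to each sample of size $n$ a probability measure $Q$ on $\mathcal H$. Its expected training and prediction errors are $\epsilon_t=\frac1nE\int\Lambda_ndQ$ and $\epsilon_g=E\int\bar\lambda\,dQ$.

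**THEOREM 2.** *Let $m,n\ge1$, $r=\min(m,n)$ and $0<\beta'<\infty$. Let $\nu$ be a probability measure equivalent to $\pi$, with $\log(d\nu/d\pi)$ bounded. Every learning rule with sample size $n$ satisfies*

$$\sqrt m\,\phi(m,\beta')\le\sqrt n\,\epsilon_t+(\sqrt m-\sqrt n)\epsilon_g+\frac{E\,\mathrm{KL}(Q\|\pi)}{\beta'\sqrt m}+\frac{25E\,\mathrm{KL}(Q\|\nu)+\frac14}{\sqrt r}. \tag{9}$$

PROOF. Put

$$t=\frac1{\beta'\sqrt m},\qquad b=\sqrt m\,\bar\lambda+t\log\frac{d\nu}{d\pi},\qquad X_k=\frac{\Lambda_k-k\bar\lambda}{\sqrt k}.$$

Define

$$\Psi_k(s)=-s\,E\log\int e^{-(b+X_k)/s}d\nu,$$

and let $\tilde\Psi(s)$ be the same expression with $W$ in place of $X_k$. These functions are nondecreasing in $s$, and $\Psi_m(t)=\sqrt m\,\phi(m,\beta')$.

Apply Theorem 1 with prior $\nu$, $a=\sqrt k\,b$ and $T=\sqrt k\,s$. For $s\ge16/\sqrt k$ it gives

$$\Psi_k\Big(s-\frac9{\sqrt k}\Big)-\frac1{8\sqrt k}\le\tilde\Psi(s)\le\Psi_k\Big(s+\frac9{\sqrt k}\Big)+\frac1{8\sqrt k}.$$

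Take $s=t+16/\sqrt r$. Use the left inequality with $k=m$ and the right one with $k=n$. This yields

$$\sqrt m\,\phi(m,\beta')\le\Psi_n\Big(t+\frac{25}{\sqrt r}\Big)+\frac1{4\sqrt r}. \tag{10}$$

By (2), for every sample and every $Q$, the random variable whose mean is $\Psi_n(t+25/\sqrt r)$ is at most

$$\frac1{\sqrt n}\int\Lambda_ndQ+(\sqrt m-\sqrt n)\int\bar\lambda\,dQ+t\,\mathrm{KL}(Q\|\pi)+\frac{25}{\sqrt r}\mathrm{KL}(Q\|\nu). \tag{11}$$

Taking expectations proves (9). $\square$

Now fix $(n,\beta)$ and put $\beta_m=\beta\sqrt{n/m}$. For $m\ne n$ define the difference quotient

$$\Gamma(n,m)=\frac{\sqrt m\,\phi(m,\beta_m)-\sqrt n\,\phi(n,\beta)}{\sqrt m-\sqrt n}.$$

It involves code lengths only.

**THEOREM 3.** *For every class, prior and distribution, every $0<\beta<\infty$, and all integers $1\le l<n<m$,*

$$\Gamma(n,m)-\frac{25I+\frac14}{\sqrt n(\sqrt m-\sqrt n)}\;\le\;\epsilon(n,\beta)\;\le\;\Gamma(n,l)+\frac{25I+\frac14}{\sqrt l(\sqrt n-\sqrt l)}, \tag{12}$$

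*where $I=I(n,\beta)\le-n\beta^2\,\partial\phi(n,\beta)/\partial\beta$.*

PROOF. Apply Theorem 2 with $Q=\pi_{n,\beta}$, $\nu=\bar\pi$ and $\beta'=\beta_m$. The density $d\bar\pi/d\pi$ lies in $[e^{-\beta n},e^{\beta n}]$, so this choice is allowed. By (2), $\phi(n,\beta)=\epsilon_t+K/(\beta n)$. Since $\beta_m\sqrt m=\beta\sqrt n$, inequality (9) becomes

$$\sqrt m\,\phi(m,\beta_m)\le\sqrt n\,\phi(n,\beta)+(\sqrt m-\sqrt n)\,\epsilon(n,\beta)+\frac{25I+\frac14}{\sqrt{\min(m,n)}}. \tag{13}$$

Dividing by $\sqrt m-\sqrt n$ gives the lower bound. The same inequality with $l$ in place of $m$ gives the upper bound. $\square$

The choice $l=n/4$, $m=4n$ is (1). One may also hold the temperature fixed, for instance at the value that is best for compression. Taking $\beta'=\beta$ in (9) gives (13) with $\phi(m,\beta)$ on the left and with $\epsilon$ replaced by $\epsilon-K/(\beta\sqrt{nm})$.

Formally, as $l$ and $m$ approach $n$, (12) says that $\epsilon_g+\epsilon_t\approx2\,\partial(n\phi)/\partial n$. This is the relation found by Watanabe (2010) for analytic models. The next theorem makes the tightness precise, with no smoothness assumption on the learning curve.

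**THEOREM 4.** *Let $n=R^2q$ with $R$ and $q$ positive integers. For $R\le k\le2R$, put $n_k=k^2q$ and $\epsilon_k=\epsilon(n_k,\beta_{n_k})$. Let $\bar I$ be the largest of the numbers $I(n_k,\beta_{n_k})$. Let $\Gamma_k$ be the difference quotient between the points $(n_k,\beta_{n_k})$ and $(n_{k+1},\beta_{n_{k+1}})$. Then*

$$\frac1R\sum_{k=R}^{2R-1}|\epsilon_k-\Gamma_k|\le\frac{\epsilon(n,\beta)-\lambda^*}R+\frac{3R(25\bar I+\frac14)}n. \tag{14}$$

PROOF. Let $\Delta=R(25\bar I+\frac14)/n$. Theorem 3, applied at $n_k$ and at $n_{k+1}$, gives

$$\epsilon_{k+1}-\Delta\le\Gamma_k\le\epsilon_k+\Delta .$$

Hence $|\epsilon_k-\Gamma_k|\le\epsilon_k-\Gamma_k+2\Delta\le\epsilon_k-\epsilon_{k+1}+3\Delta$. Sum over $k$ and use $\epsilon_{2R}\ge\lambda^*$. $\square$

The right side of (14) is $o(\epsilon(n,\beta)-\lambda^*)$ along any sequence of problems for which

$$R\to\infty,\qquad R(1+\bar I)=o\big(n(\epsilon(n,\beta)-\lambda^*)\big). \tag{15}$$

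In this averaged sense, the stochastic complexity determines the excess error together with its leading constant. When the stochastic complexity follows a power law, no averaging is needed.

**COROLLARY 1.** *Put $\kappa(m)=\lambda^*-\phi(m,\beta_m)$. Suppose that along a sequence of problems $\kappa(n)>0$, $1+I=o(n\kappa(n))$, and $\kappa(\lfloor tn\rfloor)/\kappa(n)\to t^{-\theta}$ for every $t>0$. Then*

$$\epsilon(n,\beta)-\lambda^*=(2\theta-1+o(1))\,\kappa(n).$$

PROOF. For fixed $t\ne1$, the ratio $(\Gamma(n,\lfloor tn\rfloor)-\lambda^*)/\kappa(n)$ tends to $(1-t^{1/2-\theta})/(\sqrt t-1)$. The remainders in (12) are $o(\kappa(n))$. Let $t\to1$ from each side. $\square$

The quantity $\kappa$ measures the code length *saved* relative to the best fixed hypothesis. So among problems in this regime with the same $\lambda^*$ and the same $\theta>1/2$, a larger saving means a larger prediction error.

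## 5. The Size of the Remainder

The bounds are informative when the excess error is large compared with $(1+I)/n$. We describe three settings.

**Discrete classes.** If $\mathcal H$ is countable, $I$ is at most the expected description length $E[-\log\pi(h)]$ of the sampled hypothesis. If it is finite, $I\le\log|\mathcal H|$. For any network with $d$ binary weights and $n=\alpha d$ examples, the remainder in (1) is therefore $O(1/\alpha)$.

**Finite VC dimension and the thermodynamic limit.** Here the mutual information need not be computed.

**LEMMA 5.** *Let the loss be the 0-1 loss, let $\mathcal H$ have VC dimension $d\ge1$, and let $n\ge d$. For every prior and every $\beta$, (12) holds with $I$ replaced by $Cd\log(en/d)$, where $C$ is an absolute constant.*

The proof is in Appendix B. For $n=\alpha d$ the remainder in (1) is thus $O(\log(e\alpha)/\alpha)$, uniformly in $d$, the target and the input distribution. For comparison, the excess error of empirical error minimization in smooth unrealizable problems of fixed dimension is typically of order $n^{-2/3}$ (Kim & Pollard, 1990).

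**Infinite VC dimension.** Let the inputs be positive integers with $D(\mathbf x)\propto\mathbf x^{-3}$, and let $P(y=1\mid\mathbf x)=\frac12+\frac1{4\mathbf x}$. Take for $\mathcal H$ *all* binary functions, with the uniform product prior. Each distinct observed input contributes at most $\log2$ to $K$, so $I\le K=O(n^{1/3})$.

For $\mathbf x\ge n^{1/5}$, reversing the bias at $\mathbf x$ changes the law of the sample by a divergence $O(n\mathbf x^{-5})=O(1)$. The Gibbs algorithm treats the two labels symmetrically, so it selects the wrong label at $\mathbf x$ with probability bounded below. Hence

$$\epsilon-\lambda^*\ge c\sum_{\mathbf x\ge n^{1/5}}\mathbf x^{-4}\ge c'n^{-3/5}.$$

Since $n^{2/5}\gg n^{1/3}$, condition (15) holds for slowly growing $R$, uniformly in $\beta$.

## 6. On the Prediction Error of a Single Sample

The relation also holds without averaging over the data. Let $\hat\phi$, $\hat\epsilon$ and $\hat K$ be the random variables whose means are $\phi$, $\epsilon$ and $K$. All of them are computed from initial segments of one sequence of examples.

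**THEOREM 5.** *Fix $m,n\ge1$, $0<\beta<\infty$ and $0<\delta<1/2$. With probability at least $1-2\delta$,*

$$\sqrt m\,\hat\phi(m,\beta_m)\le\sqrt n\,\hat\phi(n,\beta)+(\sqrt m-\sqrt n)\,\hat\epsilon(n,\beta)+\frac{25\hat K(n,\beta)+\frac14}{\sqrt{\min(m,n)}}+\sqrt{2\log\frac1\delta}.$$

PROOF. Take $\nu=\pi$ and $\beta'=\beta_m$ in (10). Changing one example alters $\sqrt m\,\hat\phi(m,\beta_m)$ by at most $1/\sqrt m$. It alters the random variable with mean $\Psi_n(t+25/\sqrt r)$ by at most $1/\sqrt n$.

By McDiarmid's (1989) inequality, each variable deviates from its mean in a prescribed direction by more than $\sqrt{\frac12\log(1/\delta)}$ with probability at most $\delta$. Outside the two unfavorable events, combine (10) with the bound (11) for $Q=\pi_{n,\beta}$. $\square$

For $m<n$ this bounds the true error of the posterior using only the training sample. After division by $\sqrt n-\sqrt m$, the last term vanishes in the thermodynamic limit when $m/n$ is fixed.

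## 7. On the Limits of the Relation

**The remainder has the right order.** Let $n\ge d$ be divisible by 4. Give each of the inputs $1,\dots,d$ probability $1/n$, and put the remaining mass on the input $0$. All labels are $+1$. Let $\mathcal H$ consist of the $2^d$ functions with $h(0)=+1$, under the uniform prior.

Then $I\le d\log2$ and $0\le\phi(k,\beta)\le d\log2/(\beta k)$. An unseen input is misclassified with probability $1/2$, so

$$\epsilon(n,\beta)\ge\frac d{2n}\Big(1-\frac1n\Big)^n\ge\frac d{8n}.$$

For $\beta\ge23$ it follows that

$$\epsilon(n,\beta)-\Gamma(n,n/4)\ge\frac d{16n}\ge\frac I{12n}.$$

As $d$ is arbitrary, only the constant multiplying $I/n$ in the upper bound can be improved. Requiring $h(0)=-1$ instead adds the same constant to $\epsilon$ and to $\Gamma$. For $n>d$ this makes the example unrealizable.

**The majority vote obeys no such bounds.** Let the inputs $1,2,3$ have probabilities $\frac14,\frac14,\frac12$, with all labels $+1$. Take three hypotheses with the uniform prior, and fix $\beta$. For $i=1,2$, the hypothesis $h_i$ errs only at input $i$. In problem A, $h_3$ errs only at input 3. In problem B, it errs everywhere.

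In both problems, $h_3$ has exponentially small posterior weight relative to each of $h_1$ and $h_2$, except with exponentially small probability. So the Gibbs error is $\frac14+O(e^{-cn})$. Since $I\le\log3$, Theorem 3 applied at both endpoints gives $\Gamma(n,m)=\frac14+O(1/n)$ for any fixed ratio $m/n\ne1$.

Inputs 1 and 2 occur equally often with probability $\binom{2n}n4^{-n}\sim1/\sqrt{\pi n}$. On this event $h_3$ breaks the tie, and the vote has error $0$ in problem A and $\frac12$ in problem B. Otherwise the vote follows $h_1$ or $h_2$, up to exponentially unlikely events. Its expected error is therefore

$$\frac14\mp\frac{1+o(1)}{4\sqrt{\pi n}} .$$

Thus each inequality in (12) can fail for the vote, by an amount of order $n^{-1/2}$.

## 8. Discussion

We have shown that, for bounded losses and $T\ge16$, replacing the data by a Gaussian field costs no more than a bounded change of temperature and an additive constant. This gives bounds of the kind sought by Meir and Merhav for the Gibbs algorithm, in the same generality as their thermodynamic inequality. The prediction error is the slope of $\sqrt n\,\phi$ against $\sqrt n$, along curves of constant $\beta\sqrt n$, up to the remainder in (12).

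The result has limitations. It gives no leading constant when the excess error is of order $I/n$, as is typical for realizable rules. It concerns difference quotients, and we do not claim a formula for the derivative at a single sample size. We have also not evaluated $\tilde F_n$ for particular architectures, which is a problem about a Gaussian spin glass. An extension of Theorem 1 to unbounded losses, and in particular to the logarithmic loss, remains open.

## Appendix A

We extend Theorem 1 to a general class. The function $\lambda(h,z)-\bar\lambda(h)$ belongs to $L^2(\pi\otimes D)$. It therefore has an expansion $\sum_ic_i(h)e_i(z)$ with $e_i$ orthonormal in $L^2(D)$, valid for $\pi$-almost every $h$. With independent standard normal variables $\zeta_i$, the series $W(h)=\sum_ic_i(h)\zeta_i$ defines a jointly measurable version of $W$.

Draw $h_1,\dots,h_N$ independently from $\pi$, independently of the data and of $W$. Conditionally on these draws, apply the finite case of Theorem 1 with equal weights, and then average over the draws.

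Let $X$ be either $a+\Lambda_n-n\bar\lambda$ or $a+\sqrt nW$, and let $T'>0$. By the strong law of large numbers,

$$Y_N=\frac1N\sum_je^{-X(h_j)/T'}\longrightarrow\int e^{-X/T'}d\pi\quad\text{almost surely.}$$

Moreover,

$$-\frac1{NT'}\sum_j|X(h_j)|\le\log Y_N\le Y_N,$$

and both bounds are bounded in $L^2$ uniformly in $N$. Hence $E\log Y_N$ converges to $E\log\int e^{-X/T'}d\pi$, and (8) passes to the limit.

## Appendix B

We prove Lemma 5, under the usual measurability conventions for suprema over VC classes. Two published results are used.

1. A subset of $\mathcal H$ whose members pairwise disagree with probability more than $\varepsilon\le1$ has at most $e(d+1)(2e/\varepsilon)^d$ elements (Haussler, 1995).
2. Let a class of sets have growth function $\Pi$, and let $D_n$ be the empirical measure. With probability at least $1-4\Pi(2n)e^{-ns^2/4}$, every set $A$ in the class satisfies $D_n(A)-D(A)\le s\sqrt{D_n(A)}$ (Boucheron et al., 2005, Theorem 5.1).

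By the first result, $\mathcal H$ splits into $N$ measurable cells, with $\log N\le Cd\log(en/d)$, such that two hypotheses in one cell disagree with probability at most $2d/n$.

Apply the second result to the disagreement sets, for which $\Pi(2n)\le(2en/d)^{2d}$ by Sauer's lemma. Its conclusion implies $D_n(A)\le2D(A)+s^2$. Integrating the tail gives

$$E\sup|\Lambda_n(h)-\Lambda_n(h')|\le Cd\log(en/d), \tag{16}$$

where the supremum is over pairs in a common cell.

Consider the rule $Q$ that draws a cell according to $\pi_{n,\beta}$ and then draws a hypothesis from $\bar\pi$ conditioned on that cell. Its mean is $\bar\pi$, so its prediction error is exactly $\epsilon(n,\beta)$. By (16), its training error exceeds that of the Gibbs algorithm by at most $Cd\log(en/d)/n$.

The quantity $E\,\mathrm{KL}(Q\|\bar\pi)$ is the mutual information between the sample and the cell. It is therefore at most $\min(I,\log N)$. Consequently

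$$E\,\mathrm{KL}(Q\|\pi)=E\,\mathrm{KL}(Q\|\bar\pi)+\mathrm{KL}(\bar\pi\|\pi)\le K .$$

Theorem 2, applied to this rule with $\nu=\bar\pi$ and $\beta'=\beta_m$, gives (13) with $I$ replaced by $Cd\log(en/d)$. The lemma follows as in the proof of Theorem 3. $\square$
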